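\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{corollary}[definition]{Corollary}
{\theorembodyfont{\rmfamily} \newtheorem{remark}[definition]{Remark}}

\newcommand{\trn}{^{\scriptscriptstyle \top}}
\newcommand{\esssup}{\operatorname*{ess\;sup}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\let\ol=\overline
\let\ul=\underline
\allowdisplaybreaks

\begin{document}

\title{A short proof of the small-gain theorem for set stability of infinite networks with linear gains}
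\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the small-gain theorem of Noroozi, Mironchenko, Kawan and Zamani. It concerns well-posed infinite networks on $\ell^p$, $p<\infty$, whose subsystems have exponential input-to-state stability (ISS) Lyapunov functions with uniform constants and a bounded matrix of linear gains. If the gain operator has spectral radius below one, then a weighted sum of these functions is an exponential ISS Lyapunov function with respect to the product of the local target sets, assumed to meet the state space. Our weights are a \emph{finite} sum of matrix powers and need no upper bound on the local decay rates. One cancellation then gives both the Lyapunov inequality and the exponential ISS estimate, for as long as the solution exists. Forward complete networks are therefore exponentially ISS. An example shows that forward completeness itself, which the original statement includes in its conclusion, does not follow from the hypotheses.
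\end{abstract}

\section{Introduction}

Traffic systems, power grids and vehicle formations consist of many components, whose number is often unknown. A stability certificate that does not depend on this number can be sought by modeling such a system as an \emph{infinite network}. Small-gain theorems produce the certificate from input-to-state stability (ISS) properties of the components and a bound on the strength of their couplings.

For finite networks with linear gains in dissipative form, Dashkovskiy, Ito and Wirth \cite[Prop.~3.3]{DIW11} obtained an ISS Lyapunov function as a weighted sum $\sum_i\mu_iV_i$ of the local ones, with weights supplied by Perron--Frobenius theory. Kawan et al.\ \cite{KMS21} carried this over to infinite networks. Their condition is $r(\Lambda^{-1}\Gamma)<1$, where $r$ is the spectral radius, the diagonal matrix $\Lambda$ holds the local decay rates $\lambda_i$, and $\Gamma$ holds the gains. Noroozi et al.\ \cite[Thm.~V.1]{NMKZ20} extended the result from the origin to closed sets, and this is the theorem we reprove.\footnote{All our comments on the theorem refer to the preprint \cite{NMKZ20}. A later journal version is \cite{NMKZ22}.} Nonlinear gains are treated in \cite{MKG21,KMZ23}, and the sum construction has recently been used for data-driven control in \cite{ZMNL26}.

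The proof in \cite{NMKZ20,KMS21} has several stages. The weights come from the spectral theory of positive operators \cite{K59}, under the extra hypothesis $\sup_i\lambda_i<\infty$. This hypothesis is used again to justify Fubini's theorem for a series with terms of both signs, and is removed in a separate step. Finally, a comparison argument turns the Lyapunov inequality into an estimate on trajectories. The first stage can be shortened by the Neumann series in Gl\"uck and Mironchenko \cite[Prop.~3.10]{GM21}. Applied to the adjoint of $\Lambda^{-1}\Gamma$, it gives a subeigenvector $\eta\in\ell^\infty$ and weights $\eta_i/\lambda_i$. These are bounded away from zero only if $\sup_i\lambda_i<\infty$, so the other stages remain.

Two observations make them unnecessary.
\begin{itemize}
\item We build the weights from $\Gamma\Lambda^{-1}$, with the factors in \emph{reversed order}. No final division by $\lambda_i$ occurs, and all weights are at least one. Finitely many powers suffice, and the only spectral fact used is Gelfand's formula.
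\item We integrate each local inequality with an exponential factor, and write it with \emph{nonnegative terms on both sides}. After summation, the same finite quantity stands on the left and on the right. Canceling it gives the estimate on trajectories, whose derivative at time zero is the Lyapunov inequality.
\end{itemize}
Bounded and unbounded decay rates are thus treated together, without Perron--Frobenius-type results and without a comparison argument for the network. We also prove the formula for the distance to a product set, and the continuity of the Lyapunov function, in a few lines each.

Several ingredients are known. The sum form of the Lyapunov function, and the idea of integrating the Dini inequalities before adding them, are taken from \cite{KMS21,NMKZ20}. Summing powers of a positive operator to get a subeigenvector is classical, see \cite{GM21}, and finite sums of this kind appear in converse Lyapunov theory \cite{GGLW14}. The product $\Gamma\Lambda^{-1}$ has the form of the next-generation matrix of epidemiology \cite{DW02}. The contribution here is the way they are combined.

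We prove every assertion of \cite[Thm.~V.1]{NMKZ20} under its own hypotheses, with one exception that cannot be avoided. The definition of ISS in \cite{NMKZ20} includes forward completeness, and this can fail under those hypotheses (Remark~\ref{rem:complete}). We therefore prove the ISS estimate on the maximal interval of existence of each solution.

Sections~\ref{sec:prelim} and~\ref{sec:eISS} describe the setting and the stability notions. The weights are constructed in Section~\ref{sec:gain}, and the theorem is proved in Section~\ref{sec:SGT}. Section~\ref{sec:appl} records two consequences, and Section~\ref{sec:concl} concludes. The Appendix recalls the proof of a classical fact on Dini derivatives.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\N=\{1,2,\ldots\}$ and $\R_+=[0,\infty)$. Given $p\in[1,\infty)$ and a norm $|\cdot|$ on each of the spaces $\R^{n_i}$, $i\in\N$, the Banach space $\ell^p(\N,(n_i))$ consists of the sequences $x=(x_i)$ with $x_i\in\R^{n_i}$ and $|x|_p:=(\sum_i|x_i|^p)^{1/p}<\infty$. Sums without limits run over $\N$.

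Infinite matrices act on $\ell^1$, and $\|\cdot\|$ is the operator norm there. For a nonnegative matrix $\Omega$, the norm is the supremum of the column sums, that is, of the entries of $\one\trn\Omega$, where $\one=(1,1,\ldots)\trn$. The spectral radius of a bounded operator satisfies Gelfand's formula $r(\Omega)=\lim_{k\to\infty}\|\Omega^k\|^{1/k}$. Inequalities between vectors are meant entrywise.

The Dini derivatives $\rmD^+w(t)$ and $\rmD_+w(t)$ are the upper and lower limits of $(w(t+\delta)-w(t))/\delta$ as $\delta\to0+$. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\R_+\to\R_+$ vanishing at zero, and $\mathcal K_\infty$ of the unbounded ones among them.

Since the local Lyapunov functions are merely continuous, we need the same form of the fundamental theorem of calculus as \cite{NMKZ20}; see \cite[Thm.~7.3, p.~204]{Saks} or the Appendix.

\begin{lemma}\label{lem:FTC}
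Let $w:[a,b]\to\R$ be continuous and $h:[a,b]\to\R$ be integrable. If $\rmD_+w<\infty$ everywhere on $[a,b)$ and $\rmD_+w\le h$ almost everywhere, then $w(b)-w(a)\le\int_a^bh\,\rmd s$.
\end{lemma}

\subsection{Infinite interconnections}

The setting is that of \cite{NMKZ20}. Fix $p,q\in[1,\infty)$, and let $X:=\ell^p(\N,(n_i))$ and $U:=\ell^q(\N,(m_i))$. The subsystems are
\begin{equation*}
 \Sigma_i:\quad \dot x_i=f_i(x_i,\bar x,u_i),\qquad i\in\N,
\end{equation*}
with continuous $f_i:\R^{n_i}\times X\times\R^{m_i}\to\R^{n_i}$. Each $\Sigma_i$ is assumed to have a unique local solution for every initial state, every continuous internal input $\bar x(\cdot)$ and every locally essentially bounded external input $u_i(\cdot)$. The network is
\begin{equation*}
 \Sigma:\quad \dot x=f(x,u):=\bigl(f_i(x_i,x,u_i)\bigr)_{i\in\N}.
\end{equation*}
Its inputs form the space $\UC$ of strongly measurable functions $u:\R_+\to U$ with $|u|_{q,\infty}:=\esssup_{t\ge0}|u(t)|_q<\infty$.

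A solution of $\Sigma$ is a continuous map $\xi:[0,T)\to X$ such that $f(\xi(\cdot),u(\cdot))$ is $X$-valued and
\begin{equation}\label{eq:solution}
 \xi(t)=x^0+\int_0^tf(\xi(s),u(s))\,\rmd s,\qquad t\in[0,T),
\end{equation}
in the sense of Bochner. We call $\Sigma$ \emph{well-posed} if all $x^0\in X$ and $u\in\UC$ give rise to a unique local solution. The maximal solution is then denoted by $\phi(\cdot,x^0,u)$ and its domain by $I_{\max}(x^0,u)$. If this domain is always $\R_+$, then $\Sigma$ is \emph{forward complete}. Projecting \eqref{eq:solution} onto the $i$th coordinate shows that $\xi_i$ solves $\Sigma_i$ with the inputs $\xi$ and $u_i$.

\subsection{Distances in sequence spaces}

For nonempty closed sets $\A_i\subset\R^{n_i}$, consider the closed set
\begin{equation}\label{eq:A}
 \A:=X\cap(\A_1\times\A_2\times\cdots).
\end{equation}
We assume $\A\neq\emptyset$ throughout, as the stability notions of \cite{NMKZ20} are defined only for nonempty sets. The distances to $\A_i$ and $\A$ are written $|\cdot|_{\A_i}$ and $|\cdot|_\A$. The following is \cite[Lem.~II.1]{NMKZ20}, with a shorter proof.

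\begin{lemma}\label{lem:dist}
Every $x\in X$ satisfies $|x|_\A^p=\sum_i|x_i|_{\A_i}^p$.
\end{lemma}

\begin{IEEEproof}
Let $y_i$ be a point of $\A_i$ nearest to $x_i$. For any $z\in\A$ we have $|x_i-y_i|\le|x_i-z_i|$ for all $i$, so $|x-y|_p\le|x-z|_p<\infty$. Hence $y$ lies in $\A$ and is a point of $\A$ nearest to $x$.
\end{IEEEproof}

\section{Exponential input-to-state stability}\label{sec:eISS}

Let $\Sigma$ be well-posed. We use the following two notions from \cite{NMKZ20}.

\begin{definition}\label{def:eISS}
$\Sigma$ is \emph{exponentially input-to-state stable (eISS) w.r.t.~$\A$} if it is forward complete and, for some $M,a>0$ and $\gamma\in\mathcal K$,
\begin{equation*}
 |\phi(t,x^0,u)|_\A\le M\rme^{-at}|x^0|_\A+\gamma(|u|_{q,\infty})
\end{equation*}
whenever $x^0\in X$, $u\in\UC$ and $t\ge0$.
\end{definition}

For $V:X\to\R_+$, let $\rmD^+V_u(x)$ be the upper Dini derivative of $t\mapsto V(\phi(t,x,u))$ at $t=0$.

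\begin{definition}\label{def:LF}
A function $V:X\to\R_+$ is an \emph{eISS Lyapunov function w.r.t.~$\A$} if it is continuous on $X\setminus\A$ and, for some $\ul\omega,\ol\omega,b,\kappa>0$ and $\gamma\in\mathcal K_\infty$,
\begin{gather*}
 \ul\omega|x|_\A^b\le V(x)\le\ol\omega|x|_\A^b,\quad x\in X,\\
 \rmD^+V_u(x)\le-\kappa V(x)+\gamma(|u|_{q,\infty}),\quad x\in X\setminus\A,\ u\in\UC.
\end{gather*}
\end{definition}

We will not need any general implication between the two notions.

\section{The gain operator and its properties}\label{sec:gain}

\subsection{Assumptions on the subsystems}

Our first assumption merges Assumptions IV.1 and IV.2 of \cite{NMKZ20}. As there, $\gamma_{ij}$ is set to zero if $\Sigma_j$ is not a neighbor of $\Sigma_i$.

\begin{assumption}\label{ass:local}
There are constants $\ul\alpha,\ol\alpha,\ul\lambda,\ol\gamma_u>0$ and, for every $i\in\N$, a nonempty closed set $\A_i\subset\R^{n_i}$, a continuous function $V_i:\R^{n_i}\to\R_+$ and numbers $\lambda_i\ge\ul\lambda$, $\gamma_{iu}\in(0,\ol\gamma_u]$ and $\gamma_{ij}\ge0$, $j\in\N$, with these properties.
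\begin{itemize}
\item For all $x_i\in\R^{n_i}$,
\begin{equation}\label{eq:sandwich}
 \ul\alpha|x_i|_{\A_i}^p\le V_i(x_i)\le\ol\alpha|x_i|_{\A_i}^p.
\end{equation}
\item If $\xi_i$ is a maximal solution of $\Sigma_i$ with $\xi_i(0)\notin\A_i$, continuous internal input $\bar x=(x_j):\R_+\to X$ and external input $u_i\in L^\infty(\R_+,\R^{m_i})$, then for almost all $t$ in its domain
\begin{align}\label{eq:diss}
 \rmD^+(V_i\circ\xi_i)(t)\le{}&-\lambda_iV_i(\xi_i(t))+\sum_j\gamma_{ij}V_j(x_j(t))\nonumber\\
 &+\gamma_{iu}|u_i(t)|^q.
\end{align}
\item Each such $\xi_i$ satisfies $\rmD_+(V_i\circ\xi_i)(t)<\infty$ for all $t$ in its domain.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:Gamma}
The matrix $\Gamma:=(\gamma_{ij})$ is bounded on $\ell^1$, that is, $\|\Gamma\|=\sup_j\sum_i\gamma_{ij}<\infty$.
\end{assumption}

Let $\Lambda:=\mathrm{diag}(\lambda_1,\lambda_2,\ldots)$. This matrix may be unbounded, but $\|\Lambda^{-1}\|\le1/\ul\lambda$. Hence the \emph{gain operator} $\Psi:=\Lambda^{-1}\Gamma$ is bounded on $\ell^1$.

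\subsection{Construction of the weights}

\begin{lemma}\label{lem:weights}
Let Assumptions~\ref{ass:local} and~\ref{ass:Gamma} hold, and let $\theta>r(\Psi)$. Then there are numbers $1\le\mu_j\le\ol\mu<\infty$ such that
\begin{equation}\label{eq:weights}
 c_j:=\sum_i\mu_i\gamma_{ij}\le\theta\lambda_j\mu_j\qquad\text{for all }j\in\N.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\Omega:=\theta^{-1}\Gamma\Lambda^{-1}$. By Gelfand's formula, $\Omega^{k}=\theta^{-k}\Gamma\Psi^{k-1}\Lambda^{-1}$ tends to zero in norm. Choose $N\in\N$ with $\|\Omega^N\|\le1$ and set
\begin{equation}\label{eq:mu}
 \mu\trn:=\one\trn(I+\Omega+\cdots+\Omega^{N-1}).
\end{equation}
As $\Omega$ is nonnegative, $1\le\mu_j\le\ol\mu:=\sum_{k=0}^{N-1}\|\Omega^k\|$. Moreover,
\begin{equation*}
 \mu\trn\Omega=\mu\trn-\one\trn+\one\trn\Omega^N\le\mu\trn,
\end{equation*}
and the $j$th entry of this inequality is \eqref{eq:weights}.
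\end{IEEEproof}

\section{Small-gain theorem}\label{sec:SGT}

We now prove \cite[Thm.~V.1]{NMKZ20}. The lower bound $\ul\mu$ on the weights in that statement is equal to one here.

\begin{theorem}\label{thm:main}
Let $p,q\in[1,\infty)$ and suppose that
\begin{enumerate}
\item[(i)] $\Sigma$ is well-posed;
\item[(ii)] Assumption~\ref{ass:local} holds, and the set $\A$ in \eqref{eq:A} is nonempty;
\item[(iii)] Assumption~\ref{ass:Gamma} holds;
\item[(iv)] $r(\Psi)<1$.
\end{enumerate}
Fix any $\theta\in(r(\Psi),1)$, put $\lambda_\infty:=(1-\theta)\ul\lambda$, and take the weights $1\le\mu_i\le\ol\mu$ from Lemma~\ref{lem:weights}. Then
\begin{equation*}
 V(x):=\sum_i\mu_iV_i(x_i)
\end{equation*}
is an eISS Lyapunov function w.r.t.~$\A$. More precisely:
\begin{enumerate}
\item[(a)] $V$ is continuous on all of $X$.
\item[(b)] For all $x^0\in X$ and $u\in\UC$,
\begin{equation*}
 \rmD^+V_u(x^0)\le-\lambda_\infty V(x^0)+\ol\mu\,\ol\gamma_u|u|_{q,\infty}^q.
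\end{equation*}
\item[(c)] For all $x\in X$, $\;\ul\alpha|x|_\A^p\le V(x)\le\ol\mu\,\ol\alpha|x|_\A^p$.
\item[(d)] For all $x^0\in X$, $u\in\UC$ and $t\in I_{\max}(x^0,u)$,
\begin{align*}
 |\phi(t,x^0,u)|_\A\le{}&\Bigl(\frac{\ol\mu\,\ol\alpha}{\ul\alpha}\Bigr)^{1/p}\rme^{-\lambda_\infty t/p}|x^0|_\A\\
 &+\Bigl(\frac{\ol\mu\,\ol\gamma_u}{\ul\alpha\lambda_\infty}\Bigr)^{1/p}|u|_{q,\infty}^{q/p}.
\end{align*}
\end{enumerate}
In particular, $\Sigma$ is eISS w.r.t.~$\A$ if and only if it is forward complete.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Bounds and continuity.} Property (c) follows from \eqref{eq:sandwich} and Lemma~\ref{lem:dist}. Both $V$ and
\begin{equation*}
 \ol\mu\,\ol\alpha|x|_\A^p-V(x)=\sum_i\bigl(\ol\mu\,\ol\alpha|x_i|_{\A_i}^p-\mu_iV_i(x_i)\bigr)
\end{equation*}
are series of nonnegative continuous functions, hence lower semicontinuous. Their sum is continuous, so $V$ is also upper semicontinuous. This proves (a).

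\emph{Step 2: One subsystem.} Fix $x^0\in X$, $u\in\UC$ and $0<t\in I_{\max}(x^0,u)$, and write $\phi=(\phi_i):=\phi(\cdot,x^0,u)$. On $[0,t]$ define the nonnegative functions
\begin{align*}
 w_i(s)&:=\rme^{\lambda_\infty s}V_i(\phi_i(s)),\\
 g_i(s)&:=\sum_j\gamma_{ij}w_j(s)+\ol\gamma_u\rme^{\lambda_\infty s}|u_i(s)|^q.
\end{align*}
By (a), the function $\sum_jw_j(s)\le\rme^{\lambda_\infty s}V(\phi(s))$ is bounded on $[0,t]$. Since $\gamma_{ij}\le\|\Gamma\|$, each $g_i$ is integrable. We claim that
\begin{equation}\label{eq:local}
 w_i(t)+\theta\lambda_i\int_0^tw_i\,\rmd s\le w_i(0)+\int_0^tg_i\,\rmd s.
\end{equation}

This is clear if $w_i\equiv0$. Otherwise, take any $\sigma\in[0,t)$ with $w_i(\sigma)>0$. Then $\phi_i(\sigma)\notin\A_i$, so Assumption~\ref{ass:local} applies to $\phi_i(\sigma+\cdot)$ on $[0,t-\sigma)$, with the inputs $\phi(\min\{\sigma+\cdot,t\})$ and $u_i(\sigma+\cdot)$. We have
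\begin{equation*}
 \rmD_+w_i(s)=\lambda_\infty w_i(s)+\rme^{\lambda_\infty s}\rmD_+(V_i\circ\phi_i)(s)
\end{equation*}
and $\lambda_i-\lambda_\infty\ge\theta\lambda_i$. Hence, on $[\sigma,t)$, we get $\rmD_+w_i<\infty$ everywhere and $\rmD_+w_i\le-\theta\lambda_iw_i+g_i$ almost everywhere. Lemma~\ref{lem:FTC} and $g_i\ge0$ give
\begin{equation*}
 w_i(t)+\theta\lambda_i\int_\sigma^tw_i\,\rmd s\le w_i(\sigma)+\int_0^tg_i\,\rmd s.
\end{equation*}
Let $\sigma$ tend to the infimum $\tau$ of its admissible values. The continuous function $w_i$ vanishes on $[0,\tau)$, so $w_i(\tau)=w_i(0)$ whether or not $\tau=0$, and \eqref{eq:local} follows.

\emph{Step 3: Summation.} Multiply \eqref{eq:local} by $\mu_i$, use $c_i\le\theta\lambda_i\mu_i$ on the left, and sum over $i$. All terms are nonnegative, so sums and integrals may be interchanged freely. With
\begin{equation*}
 S:=\sum_jc_j\int_0^tw_j\,\rmd s=\sum_i\mu_i\int_0^t\sum_j\gamma_{ij}w_j\,\rmd s,
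\end{equation*}
the result is
\begin{align*}
 \rme^{\lambda_\infty t}V(\phi(t))+S\le{}&V(x^0)+S\\
 &+\ol\mu\,\ol\gamma_u\int_0^t\rme^{\lambda_\infty s}|u(s)|_q^q\,\rmd s.
\end{align*}
Now $S$ is finite, because $c_j\le\ol\mu\|\Gamma\|$ and $\sum_jw_j$ is bounded. Canceling it, we obtain
\begin{equation}\label{eq:master}
 V(\phi(t))\le\rme^{-\lambda_\infty t}V(x^0)+\frac{1-\rme^{-\lambda_\infty t}}{\lambda_\infty}\,\ol\mu\,\ol\gamma_u|u|_{q,\infty}^q.
\end{equation}
The two sides agree at $t=0$, and comparing their upper Dini derivatives there gives (b). Finally, (d) follows from \eqref{eq:master}, (c) and the subadditivity of $r\mapsto r^{1/p}$.
\end{IEEEproof}

\begin{remark}\label{rem:complete}
In \cite[Thm.~V.1]{NMKZ20}, eISS is asserted under (i)--(iv) alone. With Definition~\ref{def:eISS} taken literally, this is false. Consider the scalar subsystems
\begin{equation*}
 \dot x_1=x_1^2,\qquad \dot x_i=-x_i\quad(i\ge2).
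\end{equation*}
Take $\A_1=\R$ and $V_1=0$, and for $i\ge2$ take $\A_i=\{0\}$ and $V_i(x_i)=|x_i|^p$. The right-hand side is locally Lipschitz on $X$, and (i)--(iv) hold with $\ul\alpha=\ol\alpha=\gamma_{iu}=1$, $\lambda_i=p$ and $\Gamma=0$. Yet every solution with $x_1(0)=1$ blows up at $t=1$. The hypotheses control the distance to $\A$, but not the motion along $\A$.

The issue does not arise when well-posedness is verified by the global Lipschitz criterion \cite[Thm.~III.2]{KMS21}, to which \cite{NMKZ20} refers, since that criterion also yields forward completeness.
\end{remark}

\begin{remark}
As $\theta$ decreases to $r(\Psi)$, the rate $\lambda_\infty$ tends to $(1-r(\Psi))\ul\lambda$. This recovers the rate in \cite[Lem.~IV.4(ii)]{NMKZ20}, without the upper bound on the $\lambda_i$ assumed in that lemma.
\end{remark}

\section{Applications}\label{sec:appl}

For time-varying networks, consensus and distributed observers we refer to \cite[Sec.~VI]{NMKZ20}. The target sets there are unbounded, so Remark~\ref{rem:complete} should be kept in mind. We add two direct consequences of the proof above.

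\subsection{Bounded target sets}

For a bounded set, such as $\A=\{0\}$, a mild condition on $f$ makes forward completeness automatic.

\begin{corollary}
In addition to (i)--(iv) of Theorem~\ref{thm:main}, suppose that $\A$ is bounded and that $f$ maps bounded subsets of $X\times U$ into bounded subsets of $X$. Then $\Sigma$ is eISS w.r.t.~$\A$.
\end{corollary}

\begin{IEEEproof}
Suppose that a maximal solution $\phi$ has domain $[0,T)$ with $T<\infty$. By (d) it is bounded, so $f(\phi(\cdot),u(\cdot))$ is essentially bounded and hence integrable on $[0,T)$. By \eqref{eq:solution}, $\phi$ has a limit at $T$. The local solution starting at this limit with the input $u(T+\cdot)$ prolongs $\phi$, a contradiction.
\end{IEEEproof}

\subsection{Distributed computation of the weights}

The vector \eqref{eq:mu} is the term $\mu^{(N)}$ of the recursion
\begin{equation*}
 \mu_j^{(1)}=1,\qquad \mu_j^{(k+1)}=1+\frac1{\theta\lambda_j}\sum_i\gamma_{ij}\mu_i^{(k)}.
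\end{equation*}
Once $\theta$ and $N$ are known, the weight of $\Sigma_j$ is thus determined exactly by the data of the subsystems that $\Sigma_j$ influences through at most $N-1$ couplings. If $\sum_i\gamma_{ij}\le\theta\lambda_j$ for all $j$, one may take $N=1$, and $V$ is the unweighted sum of the $V_i$.

\section{Conclusions}\label{sec:concl}

Under the hypotheses of \cite[Thm.~V.1]{NMKZ20}, a telescoping sum of powers of $\theta^{-1}\Gamma\Lambda^{-1}$ and one cancellation lead to the inequality \eqref{eq:master}. It contains both the dissipation inequality for the sum-type Lyapunov function and the exponential ISS estimate on the interval of existence. Forward completeness, the remaining part of the eISS property, has to be secured by an additional assumption.

\appendix[Proof of Lemma~\ref{lem:FTC}]

The lemma is quoted without proof in \cite{NMKZ20}. For completeness we give the standard argument, modeled on \cite[Thm.~7.21]{Rudin}.

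Let $\varepsilon>0$. By the Vitali--Carath\'eodory theorem \cite[Thm.~2.25]{Rudin}, there is a lower semicontinuous function $h_1\ge h$ with $\int_a^b(h_1-h)\,\rmd s<\varepsilon$. For $k\in\N$, cover the null set where $\rmD_+w>h$ by an open set $O_k$ of measure less than $2^{-k}\varepsilon$, with indicator function $\chi_k$. The function $H:=h_1+\varepsilon+\sum_k\chi_k$ is integrable, lower semicontinuous, and infinite on that null set. Hence $H>\rmD_+w$ everywhere on $[a,b)$.

By the lower semicontinuity of $H$, the continuous function $G(t):=w(t)-\int_a^tH\,\rmd s$ satisfies $\rmD_+G\le\rmD_+w-H<0$ on $[a,b)$. If $G(b)>G(a)$, then the largest $t$ with $G(t)\le G(a)$ would satisfy $t<b$ and $\rmD_+G(t)\ge0$. Therefore $G(b)\le G(a)$, and
\begin{equation*}
 w(b)-w(a)\le\int_a^bH\,\rmd s\le\int_a^bh\,\rmd s+(2+b-a)\varepsilon.
\end{equation*}
Letting $\varepsilon\to0$ completes the proof.

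\begin{thebibliography}{99}

\bibitem{DIW11}
S.~Dashkovskiy, H.~Ito, and F.~Wirth, ``On a small gain theorem for ISS networks in dissipative Lyapunov form,'' \emph{Eur. J. Control}, vol.~17, no.~4, pp.~357--365, 2011.

\bibitem{KMS21}
C.~Kawan, A.~Mironchenko, A.~Swikir, N.~Noroozi, and M.~Zamani, ``A Lyapunov-based small-gain theorem for infinite networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~12, pp.~5830--5844, 2021. Numbering as in arXiv:1910.12746.

\bibitem{NMKZ20}
N.~Noroozi, A.~Mironchenko, C.~Kawan, and M.~Zamani, ``Small-gain theorem for stability, cooperative control and distributed observation of infinite networks,'' arXiv:2002.07085, 2020.

\bibitem{NMKZ22}
N.~Noroozi, A.~Mironchenko, C.~Kawan, and M.~Zamani, ``A small-gain theorem for set stability of infinite networks: Distributed observation and ISS for time-varying networks,'' \emph{Eur. J. Control}, vol.~67, art.~100634, 2022.

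\bibitem{MKG21}
A.~Mironchenko, C.~Kawan, and J.~Gl\"uck, ``Nonlinear small-gain theorems for input-to-state stability of infinite interconnections,'' \emph{Math. Control Signals Systems}, vol.~33, pp.~573--615, 2021.

\bibitem{KMZ23}
C.~Kawan, A.~Mironchenko, and M.~Zamani, ``A Lyapunov-based ISS small-gain theorem for infinite networks of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, pp.~1447--1462, 2023.

\bibitem{ZMNL26}
M.~Zaker, A.~Mironchenko, A.~Nejati, and A.~Lavaei, ``Data-driven global stabilization of unknown infinite networks,'' arXiv:2604.11024, 2026.

\bibitem{K59}
S.~Karlin, ``Positive operators,'' \emph{J. Math. Mech.}, vol.~8, pp.~907--937, 1959.

\bibitem{GM21}
J.~Gl\"uck and A.~Mironchenko, ``Stability criteria for positive linear discrete-time systems,'' \emph{Positivity}, vol.~25, pp.~2029--2059, 2021. Numbering as in arXiv:2011.02251.

\bibitem{GGLW14}
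R.~Geiselhart, R.~H. Gielen, M.~Lazar, and F.~R. Wirth, ``An alternative converse Lyapunov theorem for discrete-time systems,'' \emph{Systems Control Lett.}, vol.~70, pp.~49--59, 2014.

\bibitem{DW02}
P.~van~den Driessche and J.~Watmough, ``Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission,'' \emph{Math. Biosci.}, vol.~180, pp.~29--48, 2002.

\bibitem{Saks}
S.~Saks, \emph{Theory of the Integral}, 2nd~ed. Warsaw: Monografie Matematyczne, 1937.

\bibitem{Rudin}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd~ed. New York: McGraw-Hill, 1987.

\end{thebibliography}

\end{document}
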